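# How Many Chains Does Time-uniform Quantile Inference under Local Differential Privacy Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel stochastic gradient descent (P-SGD) supports locally private inference on a quantile by using the spread between independent chains as a standard error. We determine how few chains suffice when the interval is inspected at every sample size $T$. With two chains, a valid interval cannot shrink. With three chains and step size $n^{-a}$, its best width is $T^{-a/2+o(1)}$, the accuracy of one unaveraged iterate. With a fixed number $\kappa\ge4$, the best width is $T^{-1/2}(\log T)^{1/(\kappa-3)+o(1)}$. With $\kappa\sim c\log\log T$, the constant $2$ in the law of the iterated logarithm becomes $c(e^{2/c}-1)$. The last two statements follow from one integral test for fixed and growing numbers of chains. The between-chain variance estimator is strongly consistent exactly when $\kappa/\log\log T\to\infty$. We also give an explicit Student confidence sequence that needs only four chains.

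## 1 Introduction

Under local differential privacy (LDP), a quantile can be estimated by SGD from one randomized bit per user [10]. The limiting variance involves an unknown density, which the analyst cannot estimate from raw records. One remedy is to run several independent chains and measure their disagreement. At a fixed sample size, two chains already give a valid Student interval [17].

Continuous monitoring is more demanding. Cai, Hu, Sun and Wu [2] let the number of chains $\kappa$ grow, in order to obtain the strongly consistent variance estimator used in asymptotic confidence sequences [15, 16]. They state that arbitrarily slow growth suffices, and they leave Student boundaries for fixed $\kappa$ open. The extended version [3] proves strong consistency when $\kappa$ is at least a positive power of $\log T$. It proves time-uniform coverage when $\kappa$ is at least a positive power of $T$. We are not aware of any lower bound on the number of chains.

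The obstacle is that independent chains occasionally agree with one another while all being wrong. For a fixed number of Brownian chains, this resembles Brownian motion entering a thin thorn, and the exponent $\kappa-3$ is classical there [5, 9]; see also Motoo's test for diffusions [11]. Those results do not cover a dimension that changes with time. Moreover, the Brownian limit gives the wrong answer for three SGD chains. Sequential $t$-tests [14] address a different setting, in which each observation adds a degree of freedom.

Our contributions are the following.

(i) We prove a necessary and sufficient integral test for P-SGD with at least four chains. It covers constant, logarithmic and arbitrarily slow schedules.

(ii) We find the exact exponent for three chains and show that two chains cannot give shrinking intervals. The three-chain result rests on a second-order strong approximation.

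(iii) We find the almost sure upper and lower limits of the variance estimator. This replaces the lower growth condition in [3] by the sharp one, and shows that Theorem 2 of [2] fails for very slow schedules.

(iv) We derive a non-asymptotic Student boundary for Gaussian chains. For P-SGD it reduces the number of chains needed for asymptotic time-uniform coverage from a power of $T$ to four.

Section 2 describes the procedure and Section 3 states the results. All proofs are in the Appendix.

## 2 Methodologies

Users hold independent draws $\xi$ from a distribution $F$ with density $f$. The target $x^*$ satisfies $F(x^*)=\tau\in(0,1)$. A user queried at $x$ reports $\mathbf 1\{\xi\le x\}$ with probability $r\in(0,1]$, and a fair coin flip otherwise. This is $\log\frac{1+r}{1-r}$-LDP [10], and everything below is post-processing.

The report has mean $p(x)=rF(x)+(1-r)/2$, so $p^*=p(x^*)$ is known. All chains start at a fixed $x_0$ and follow

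$$x_{k,n}=x_{k,n-1}-\eta_n(Y_{k,n}-p^*),$$

where $Y_{k,n}$ is the report of a fresh user queried at $x_{k,n-1}$.

Chains are opened on a deterministic schedule, and each user joins a shortest open chain, as in [2]. After $T$ users there are $\kappa_T$ chains, with lengths $T_k$ and averages $\bar x_k=T_k^{-1}\sum_{n=1}^{T_k}x_{k,n}$. We call $T$ *balanced* if the lengths differ by at most one. Define

$$\hat x_T=\sum_k\frac{T_k}{T}\bar x_k,\qquad \hat\sigma_T^2=\frac1{\kappa_T-1}\sum_kT_k(\bar x_k-\hat x_T)^2,\qquad \mathcal T_T=\frac{\sqrt T(\hat x_T-x^*)}{\hat\sigma_T}.$$

Up to the factor $(\kappa_T-1)/\kappa_T$, the statistic $\hat\sigma_T^2$ is the estimator of [3]. It is also that of [2] whenever the lengths are equal. Its target is $\sigma^2=p^*(1-p^*)/\{rf(x^*)\}^2$.

**Definition 1.** Given deterministic multipliers $b_T$, consider the intervals $\hat x_T\pm b_T\hat\sigma_T/\sqrt T$. The sequence $(b_T)$ is *safe* if, almost surely, only finitely many of these intervals miss $x^*$. It *fails* if, almost surely, infinitely many do.

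For a safe sequence, the simultaneous coverage over $T\ge m$ tends to one as $m\to\infty$. For a failing sequence, it is zero for every $m$.

The results involve two functions:

$$q_k(b)=b\Big(1+\frac{b^2}{k-1}\Big)^{-(k-2)/2},\qquad \Psi_k(b)=\int_0^b\Big(1+\frac{v^2}{k-1}\Big)^{(k-4)/2}dv .$$

We also put $\Psi_\infty(b)=\int_0^be^{v^2/2}dv$, so that $\Psi_k\le\Psi_\infty$.

## 3 Theoretical results

The following assumptions hold throughout.

- (A1) The density $f$ is Lipschitz and $f(x^*)>0$.
- (A2) $\eta_n=\eta n^{-a}$, with $\eta>0$ and $a\in(1/2,1)$.
- (A3) Either $\kappa_T$ is eventually constant, or there is $\lambda>1$ such that, for all large $k$, chain $k$ receives its first user at a time $N_k$ with $N_k-1$ balanced and $N_{k+1}\ge\lambda N_k$.

Assumption (A3) includes the logarithmic schedules of [2] and imposes no minimum growth. It implies $\kappa_T=O(\log T)$.

Write $X_n\prec c_n$ if $\|X_n\|_{L^p}=O(n^\epsilon c_n)$ for all $p<\infty$ and $\epsilon>0$. For one chain, let $U_n=\sum_{i=1}^n(x_i-x^*)$.

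**Theorem 1.** *A chain can be constructed together with a standard Brownian motion $B$, Gaussian variables $V_n$ and deterministic $d_n=O(n^{1-a})$ such that*

$$U_n-V_n\prec n^{1/4},\qquad U_n-d_n-\sigma B(n)\prec n^{a/2}.$$

The bounds in [2, 16, 17] contain a linearization error of order $n^{1-a}$. Theorem 1 shows that this error is deterministic up to order $n^{1/4}$, so it cancels to that order between chains.

**Theorem 2.** *Suppose that, for all large $T$, $\kappa_T\ge4$, $b_T\ge2$ and $q_{\kappa_T}(b_T)$ is nonincreasing. Then $(b_T)$ is safe if*

$$\sum_T\frac{b_T}{T}\Big(1+\frac{b_T^2}{\kappa_T-1}\Big)^{-(\kappa_T-2)/2}<\infty,$$

*and fails otherwise.*

Since $q_k(b)$ decreases in both $k\ge4$ and $b\ge2$, every nondecreasing $b_T\ge2$ qualifies. Formally setting $\kappa_T=\infty$ gives the Kolmogorov–Erdős test [6]. Define

$$c_*=\liminf_{T\to\infty}\frac{\kappa_T}{\log\log T}\in[0,\infty].$$

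**Corollary 1.** *(i) With a fixed number $\kappa\ge4$ of chains, a nondecreasing $b_T\ge2$ is safe if and only if $\sum_TT^{-1}b_T^{-(\kappa-3)}<\infty$.*

*(ii) If $\kappa_T\ge4$ eventually, then almost surely*

$$\limsup_{T\to\infty}\frac{\mathcal T_T^2}{\log\log T}=c_*(e^{2/c_*}-1).$$

*The right side is read as $\infty$ at $c_*=0$ and as $2$ at $c_*=\infty$.*

For example, the Robbins and Gaussian mixture boundaries used in [2] have $b_T\asymp\sqrt{\log T}$. They are safe with six chains and fail with five. The stitched boundary [8] has $b_T\sim1.7\sqrt{\log\log T}$, and it fails whenever $c_*\le2.87$.

**Theorem 3.** *Let $b_T>0$ be nondecreasing, and put $\beta=\liminf_T\log b_T/\log T$.*

*(i) With three chains, $(b_T)$ is safe if $\beta>(1-a)/2$ and fails if $\beta<(1-a)/2$.*

*(ii) With two chains, $(b_T)$ fails if $\beta<(1+a)/2$.*

The Student statistic of three Brownian motions exceeds every power of time infinitely often, by Lemmas 1 and 2 below. SGD partial sums move more slowly than Brownian motion over short periods, and this produces the finite exponent in (i). The table collects the critical half-widths, in units of $\hat\sigma_T$.

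| Number of chains | Critical $b_T/\sqrt T$ |
|---|---|
| $2$ | diverges |
| $3$ | $T^{-a/2+o(1)}$ |
| fixed $\kappa\ge4$ | $T^{-1/2}(\log T)^{1/(\kappa-3)+o(1)}$ |
| $\kappa_T\sim c\log\log T$ | $\{c(e^{2/c}-1)\log\log T/T\}^{1/2}$ |
| $\kappa_T\gg\log\log T$ | $\{2\log\log T/T\}^{1/2}$ |

**Theorem 4.** *Suppose $\kappa_T\to\infty$. Let $v_-\le1\le v_+$ solve $v-1-\log v=2/c_*$, with $(v_-,v_+)=(0,\infty)$ if $c_*=0$. Then almost surely*

$$\liminf_T\hat\sigma_T^2/\sigma^2=v_-,\qquad\limsup_T\hat\sigma_T^2/\sigma^2=v_+.$$

*The same limits hold along the times at which all chains have equal length. In particular, $\hat\sigma_T^2\to\sigma^2$ almost surely if and only if $\kappa_T/\log\log T\to\infty$.*

By the statement about equal lengths, the estimator of [2] is not strongly consistent when $c_*<\infty$. The logarithmic schedule recommended there has $c_*=\infty$.

We next calibrate the intervals. Let $B_1,B_2,\dots$ be independent standard Brownian motions. Let $\mathcal T^{(k)}(t)$ be the Student statistic of the sample $B_1(t),\dots,B_k(t)$, and put $\mathcal T^{(\infty)}(t)=B_1(t)/\sqrt t$. For continuous nondecreasing $\psi:[1,\infty)\to(0,\infty)$, set

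$$\alpha_k(\psi)=\mathbb E\min\Big\{1,\frac{\Psi_k(|\mathcal T^{(k)}(1)|)}{\psi(1)}\Big\}+C_k\int_1^\infty\frac{dt}{t\psi(t)},\qquad C_k=\frac{\sqrt{k-1}\,\Gamma(\frac{k-2}2)}{2\sqrt\pi\,\Gamma(\frac{k-1}2)},$$

with $C_\infty=(2\pi)^{-1/2}$.

**Theorem 5.** *Let $\kappa=\lim_T\kappa_T\in\{4,5,\dots,\infty\}$ and $\alpha\in(0,1)$.*

*(i) $\mathbb P\{\exists t\ge1:\Psi_\kappa(|\mathcal T^{(\kappa)}(t)|)\ge\psi(t)\}\le\alpha_\kappa(\psi)$.*

*(ii) If $\alpha_\kappa(\psi)\le\alpha$ and $b_{T,m}=\Psi_{\kappa_T}^{-1}\{\psi(T/m)\}$, then*

$$\liminf_{m\to\infty}\mathbb P\big(\forall T\ge m:\ |\hat x_T-x^*|\le b_{T,m}\hat\sigma_T/\sqrt T\big)\ge1-\alpha.$$

*(iii) If $\kappa_T\to\infty$, however slowly, this probability tends to exactly $1-\alpha$ for Robbins' multiplier $b_{T,m}=\{z^2+\log(T/m)\}^{1/2}$. Here $2\{1-\Phi(z)+z\Phi'(z)\}=\alpha$, and $\Phi$ is the standard normal distribution function.*

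A convenient choice in (ii) is $\psi(t)=\psi_0\log(et)\log^2\{e\log(et)\}$, for which the integral equals $1/\psi_0$. It attains the last three rows of the table. With four chains, $\Psi_4(b)=b$, $C_4=\sqrt3/\pi$ and $\mathbb E|\mathcal T^{(4)}(1)|=2\sqrt3/\pi$. One may therefore take

$$b_{T,m}=\frac{3\sqrt3}{\pi\alpha}\log(eT/m)\log^2\{e\log(eT/m)\}.$$

## 4 Concluding remark

Between-chain studentization has two thresholds. Four chains are needed for the root-$T$ rate up to logarithms. The condition $\kappa_T/\log\log T\to\infty$ is needed for the known-variance constant.

The lower bounds concern deterministic multiples of the current between-chain spread. They do not apply to procedures that reuse earlier parts of the paths, such as batch means or frozen intervals. Coverage for P-SGD is asymptotic in $m$ for each fixed $F$, and we have not studied finite-sample performance. The exact rate of divergence with two chains is left open.

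## A Proofs

If $X_n\prec c_n$, then $|X_n|\le n^\epsilon c_n$ outside an event of probability $O(n^{-D})$, for all $\epsilon,D>0$. In particular this holds eventually, almost surely. Uniform $\prec$ bounds are preserved by maxima over polynomially many variables.

### Proof of Theorem 1

Put $\gamma_n=x_n-x^*$, $H=rf(x^*)$, $S=p^*(1-p^*)$, $g(x)=p(x^*+x)-p^*$ and $\rho(x)=Hx-g(x)$. Then $\rho(0)=\rho'(0)=0$ and $\rho'$ is Lipschitz. The variables $\varepsilon_n=p(x_{n-1})-Y_n$ are bounded martingale differences, and

$$\gamma_n=(1-H\eta_n)\gamma_{n-1}+\eta_n\{\varepsilon_n+\rho(\gamma_{n-1})\}.$$

We use two elementary facts. Chung's lemma [4] says that $0\le u_n\le(1-c\eta_n)u_{n-1}+O(\eta_nn^\theta)$ for large $n$, with $c>0$, implies $u_n=O(n^\theta)$. Also, if $y_n=(1-H\eta_n)y_{n-1}+\eta_ne_n$, summation by parts gives

$$H\sum_{i=0}^{n-1}y_i=\sum_{i=1}^ne_i-\frac{y_n}{\eta_n}+\frac{y_0}{\eta_1}+\sum_{i=1}^{n-1}y_i\Big(\frac1{\eta_{i+1}}-\frac1{\eta_i}\Big).\tag{1}$$

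*Step 1: moments.* Suppose $\gamma_n>1$. Let $s$ be the smallest index with $\gamma_i>1/2$ for all $s\le i\le n$. Either $s=0$ or $\gamma_s\le1/2+\eta_s$, and

$$\sum_{s<i\le n}\eta_i\varepsilon_i\ge1-\gamma_s+g(1/2)\sum_{s<i\le n}\eta_i.$$

For large $n$, the right side is at least $1/4$ if $s\ge n/2$, and at least $cn^{1-a}$ otherwise. Apply Azuma's inequality, sum over $s$, and treat $\gamma_n<-1$ symmetrically. This gives

$$\mathbb P(|\gamma_n|>1)\lesssim n\{\exp(-cn^{2a-1})+\exp(-cn^{2-2a})\}.$$

Now $|\gamma_n|\lesssim n$ and $xg(x)\ge cx^2\mathbf 1\{|x|\le1\}$. For even $p$ and every $D$, it follows that

$$\mathbb E\gamma_n^p\le(1-c\eta_n)\mathbb E\gamma_{n-1}^p+C\eta_n^2(\mathbb E\gamma_{n-1}^{p-2}+\eta_n^{p-2})+O(n^{-D}).$$

Induction on $p$ and Chung's lemma give $\gamma_n\prec n^{-a/2}$. With $M_n=\sum_{i\le n}\varepsilon_i$, identity (1) yields

$$HU_n-M_n-\sum_{i\le n}\rho(\gamma_{i-1})\prec n^{a/2},\qquad\text{and hence}\qquad U_n\prec n^{1/2}.\tag{2}$$

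*Step 2: embedding.* We use Skorokhod's embedding, as in [13]. Generate $\varepsilon_n$ by running a Brownian motion $W$ until its increment reaches $p(x_{n-1})-1$ or $p(x_{n-1})$. This gives the chain its correct law, and $M_n=W(\varsigma_n)$ for the resulting stopping times $\varsigma_n$.

The durations have bounded conditional moments of every order. Their conditional means are

$$p(x_{n-1})\{1-p(x_{n-1})\}=S+(1-2p^*)H\gamma_{n-1}+O(\gamma_{n-1}^2).$$

Burkholder's inequality and (2) give $\varsigma_n-Sn\prec n^{1/2}$. Put $B(t)=W(St)/\sqrt S$. Bounding the oscillation of $W$ within distance $n^{1/2+\epsilon}$ of $Sn$ gives

$$M_n-\sqrt S B(n)\prec n^{1/4}.\tag{3}$$

*Step 3: the nonlinear term.* We use the Ornstein–Uhlenbeck Poisson equation, as in the generator form of Stein's method [1]. Let $N$ be standard normal. For $s>0$, put $X_u=e^{-u}x+s\sqrt{1-e^{-2u}}\,N$ and

$$h_s(x)=-H^{-1}\int_0^\infty\mathbb E\{\rho(X_u)-\rho(sN)\}\,du.$$

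Then $H(s^2h_s''-xh_s')=\rho-\mathbb E\rho(sN)$. Differentiation under the integral gives

$$|h_s|\lesssim(|x|+s)^2,\qquad|h_s'|+|\partial_sh_s|\lesssim|x|+s,\qquad|h_s''|\lesssim1,\qquad|h_s'''|\lesssim1/s.$$

For the last bound, Gaussian integration by parts turns the integrand into $e^{-3u}\mathbb E\{N\rho''(X_u)\}/(s\sqrt{1-e^{-2u}})$.

Let $s_n^2=\eta_nS/(2H)$ and $\mu_n=\mathbb E\rho(s_nN)=O(n^{-a})$. The gradient $G_n=Y_n-p^*=g(\gamma_{n-1})-\varepsilon_n$ satisfies $G_n^2=S+(1-2p^*)G_n$. Taylor expansion, with derivatives evaluated at $\gamma_{n-1}$, gives

$$\frac{h_{s_n}(\gamma_n)-h_{s_n}(\gamma_{n-1})}{\eta_n}=\rho(\gamma_{n-1})-\mu_n+h_{s_n}'\{\varepsilon_n+\rho(\gamma_{n-1})\}+\frac{\eta_n}2h_{s_n}''(1-2p^*)G_n+O(\eta_n^{3/2}).$$

The partial sums of the left side are $\prec1$. Indeed, they telescope up to the terms $h_{s_i}(\gamma_i)/\eta_i-h_{s_{i+1}}(\gamma_i)/\eta_{i+1}\prec1/i$.

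On the right, $\varepsilon_n$ has a predictable coefficient that is $\prec n^{-a/2}$. The remaining terms after $\mu_n$ are $\prec n^{-3a/2}$. Both $(1-a)/2$ and $1-3a/2$ are below $1/4$, so

$$\sum_{i\le n}\{\rho(\gamma_{i-1})-\mu_i\}\prec n^{1/4}.\tag{4}$$

Equations (2)–(4) prove the second assertion, with $d_n=H^{-1}\sum_{i\le n}\mu_i$.

*Step 4: the Gaussian recursion.* Define $w_0=\gamma_0$,

$$w_n=(1-H\eta_n)w_{n-1}+\eta_n\big[\sqrt S\{B(n)-B(n-1)\}+\mu_n\big],$$

and $V_n=\sum_{i=1}^nw_i$. The difference $y_n=\gamma_n-w_n$ obeys the linear recursion, with inputs whose partial sums satisfy $E_n\prec n^{1/4}$ by (3) and (4). The variable $z_n=y_n-\eta_nE_n$ satisfies

$$z_n=(1-H\eta_n)z_{n-1}+O(\eta_n^2)E_{n-1}.$$

Chung's lemma, applied to $L^p$ norms, gives $y_n\prec\eta_nn^{1/4}$. Identity (1) now gives $U_n-V_n\prec n^{1/4}$. ∎

### Brownian estimates

Construct the chains independently by Theorem 1, with sums $U_{j,n}$ and Brownian motions $B_j$. Put

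$$Z^{(k)}(t)=\frac{\sum_{j\le k}B_j(t)}{\sqrt{kt}},\qquad R^{(k)}(t)^2=\frac1t\sum_{j\le k}B_j(t)^2-Z^{(k)}(t)^2.$$

Then $\mathcal T^{(k)}=\sqrt{k-1}\,Z^{(k)}/R^{(k)}$. The process $\sqrt tZ^{(k)}$ is a standard Brownian motion, and $\sqrt tR^{(k)}$ is the norm of an independent $(k-1)$-dimensional one.

The density of $\mathcal T^{(k)}(t)$ is at most $C\{1+v^2/(k-1)\}^{-k/2}$, with $C$ absolute. Multiplying by $v/b$ and integrating gives, for $k\ge3$,

$$\mathbb P(|\mathcal T^{(k)}(t)|>b)\lesssim q_k(b)/b^2.\tag{5}$$

**Lemma 1.** *Fix $L>0$ and let $I=[t_0,e^Lt_0]$. Implied constants depend only on $L$.*

*(a) For $k\ge4$ and $b\ge2$, $\mathbb P(\sup_I|\mathcal T^{(k)}|>b)\asymp q_k(b)\asymp1/\Psi_k(b)$. For $k=3$ the probability is $\gtrsim1/\log b$.*

*(b) Let $\Lambda(v)=(v-1-\log v)/2$. For fixed $v>1$, the probability that $(R^{(k)})^2/(k-1)$ exceeds $v$ somewhere on $I$ is $\exp[-k\{\Lambda(v)+o(1)\}]$ as $k\to\infty$. The same holds for falling below a fixed $v\in(0,1)$.*

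*Proof.* The process $X(s)=(e^{-s/2}B_j(e^s))_{j\le k}$ is a stationary Ornstein–Uhlenbeck process. For an open set $O$ with hitting time $\varsigma_O$, the capacity identity [7, §2.1 and §4.2] states that

$$\mathbb Ee^{-\varsigma_O}=\operatorname{Cap}(O):=\inf\big\{\mathbb E(\varphi^2+\tfrac12|\nabla\varphi|^2):\varphi\ge1\text{ a.e. on }O\big\}.$$

The infimum is over the Sobolev space of the standard Gaussian measure. Splitting time into intervals of length $L$ and using stationarity gives

$$(1-e^{-L})\operatorname{Cap}(O)\le\mathbb P(\varsigma_O\le L)\le e^L\operatorname{Cap}(O).$$

(a) Differentiation gives

$$(1/q_k)'(b)=\Psi_k'(b)\Big(\frac{k-3}{k-1}-\frac1{b^2}\Big).$$

For $k\ge4$ and $b\ge2$, the bracket lies in $[1/12,1]$. Both $\Psi_k(2)$ and $q_k(2)$ are of order one, so $q_k\asymp1/\Psi_k$.

Take $O=\{|\mathcal T^{(k)}|>b\}$ and write $(Z^{(k)},R^{(k)})=\varrho(\sin\theta,\cos\theta)$. The angle $\theta$ is independent of $\varrho$ and of the direction of the residual vector. Its density is $m_k\cos^{k-2}\theta$, with $m_k\asymp\sqrt k$. For $\theta_b=\arctan(b/\sqrt{k-1})$,

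$$\int_0^{\theta_b}\cos^{2-k}\theta\,d\theta=\Psi_k(b)/\sqrt{k-1}.\tag{6}$$

For the lower bound, fix an admissible $\varphi$. It is absolutely continuous in $\theta$ for almost every radius and direction. Condition on these, with $\varrho^2\le2k$, an event of probability at least $1/2$. If $\varphi\ge1/2$ on $[0,\pi/2)$, the conditional mean of $\varphi^2$ is at least $1/8$. Otherwise $\varphi$ varies by at least $1/2$ on $[0,\theta_b]$. Cauchy–Schwarz and (6) then bound the conditional mean of $|\nabla\varphi|^2\ge\varrho^{-2}(\partial_\theta\varphi)^2$ below by

$$\frac{m_k\sqrt{k-1}}{8k\,\Psi_k(b)}.$$

Thus $\operatorname{Cap}(O)\gtrsim1/\Psi_k(b)$ for all $k\ge3$. Note that $\Psi_3(b)\asymp\log b$.

For the upper bound, take $\varphi=\min\{1,\Psi_k(|\mathcal T^{(k)}|)/\Psi_k(b)\}$. By (6) and $\mathbb E\varrho^{-2}=1/(k-2)$,

$$\mathbb E|\nabla\varphi|^2=\frac{2m_k\sqrt{k-1}}{(k-2)\Psi_k(b)}.$$

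The density bound, (5) and $\Psi_k\asymp1/q_k$ give

$$\mathbb E\varphi^2\lesssim\Psi_k(b)^{-2}\Big\{1+\int_2^bv^{-2}\Psi_k'(v)\,dv\Big\}+q_k(b)\lesssim q_k(b).$$

(b) Cramér's theorem for $\chi^2_{k-1}$ at a single time gives the lower bound. For the upper bound, use the piecewise linear function of $R^{(k)}$ that equals one on the target set and vanishes at distance one from it. Shifting the threshold $\sqrt{v(k-1)}$ by one does not change the exponential rate. ∎

**Lemma 2.** *Let each event $A_j$ depend on finitely many of the Brownian motions over an interval $I_j$. Suppose that $\log(\min I_j/\max I_i)\ge c(j-i)-C$ for $i<j$, with $c>0$. If $\sum_j\mathbb P(A_j)=\infty$, then almost surely infinitely many $A_j$ occur.*

*Proof.* In every dimension, the semigroup of $X$ contracts centered $L^2$ functions by $e^{-s/2}$. The Markov property therefore gives

$$|\operatorname{Cov}(\mathbf 1_{A_i},\mathbf 1_{A_j})|\lesssim e^{-c|i-j|/2}\sqrt{\mathbb P(A_i)\mathbb P(A_j)},$$

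where Cauchy–Schwarz handles bounded $|i-j|$. So the variance of $\sum_{j\le J}\mathbf 1_{A_j}$ is at most a constant times its mean. Chebyshev's inequality finishes the proof. ∎

### Transfer to P-SGD

Put $Z_T=\sqrt T(\hat x_T-x^*)/\sigma$ and $R_T=\sqrt{\kappa_T-1}\,\hat\sigma_T/\sigma$. When $\kappa_T\to\infty$, also put $t_k=(N_k-1)/(k-1)$ and

$$\mathcal T_k^*=\frac{\sup_{s\le t_k}|\sum_{j<k}B_j(t_k)+B_k(s)|}{\sqrt{t_k}\,R^{(k-1)}(t_k)}.$$

The numerator and denominator are independent. The reflection principle and (5) give, for $k\ge5$ and $b\ge2$,

$$\mathbb P(\mathcal T_k^*>b)\le2\,\mathbb P\Big(|\mathcal T^{(k-1)}(1)|>b\sqrt{\tfrac{k-2}k}\Big)\lesssim b^{-1}(1+b^2/k)^{-(k-3)/2}\lesssim q_k(b).\tag{7}$$

**Lemma 3.** *There is $\delta>0$ such that, almost surely, the following hold for all large $T$, with $k=\kappa_T$.*

*(a) $|Z_T-T^{-1/2}\sum_jB_j(T_j)|\le T^{-\delta}$.*

*(b) If $T$ is balanced and $|t-T/k|\le1$, then $|Z_T-Z^{(k)}(t)|+|R_T-R^{(k)}(t)|\le T^{-\delta}$. If also $k\ge4$, then $|\mathcal T_T-\mathcal T^{(k)}(t)|\le T^{-\delta}$.*

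*(c) If $T$ is unbalanced, then $R_T\ge R^{(k-1)}(t_k)-T^{-\delta}$ and $|\mathcal T_T|\le\mathcal T_k^*+T^{-\delta}$.*

*Proof.* Theorem 1 gives $\max_{j\le k,\,n\le T}|U_{j,n}-\sigma B_j(n)|\prec T^{1/2-\delta_0}$ for some $\delta_0>0$. Since $k=O(\log T)$, this proves (a).

Let $u=(U_{j,T_j}/(\sigma\sqrt{T_j}))_j$ and $e=(\sqrt{T_j/T})_j$. Then $Z_T=\langle u,e\rangle$ and $R_T=|u-Z_Te|$. In (b), every $T_j$ is within two of $t\gtrsim T/\log T$. Hence, uniformly in $t$,

$$|u-(B_j(t)/\sqrt t)_j|\prec T^{-\delta_0},\qquad|e-k^{-1/2}\mathbf 1|\prec T^{-1},\qquad|u|\prec1.$$

This proves the first claim of (b).

By [5], the norm of a three-dimensional Brownian motion eventually exceeds $\sqrt t(\log t)^{-2}$. Thus $R^{(k)}(t)\ge R^{(4)}(t)\ge(\log t)^{-2}$ for large $t$ and all $k\ge4$. The second claim follows after decreasing $\delta$.

In (c), the first $k-1$ chains have not moved since time $N_k-1$, and $T_k\le t_k$. Adding a chain cannot decrease the residual sum of squares, so $R_T\ge R_{N_k-1}$. Now apply (b) at $N_k-1$, (a) at $T$, and the same lower bound on $R^{(k-1)}$. ∎

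We use two decompositions of time.

*Pieces.* Split each dyadic block $[2^j,2^{j+1})$ wherever $\kappa_T$ changes. By (A3), each block has boundedly many pieces.

*Windows.* Take $\lambda=2$ if $\kappa_T$ is bounded, and put $L=(\log\lambda)/4$. For large $j$, the range $[\lambda^j,\lambda^{j+1})$ contains at most one $N_k$, and its unbalanced part has logarithmic length $o(1)$. It therefore contains a stretch of balanced times of logarithmic length at least $(\log\lambda)/3$ on which $\kappa_T$ has a constant value $k_j$. Call this stretch the $j$th window.

Choose an interval $I_j$ of logarithmic length $L$ such that $T=k_j\lceil t\rceil$ lies in the window for all $t\in I_j$. At these times all chains have equal length. Since $k_j\le k_i+j-i+1$, the intervals $I_j$ satisfy the spacing condition of Lemma 2.

### Proof of Theorem 2

For $b\ge2$ we have $|(\log q_k)'(b)|\le1+\sqrt k$. A shift of $b$ by $O(T^{-\delta})$ therefore changes $q_{\kappa_T}(b)$ by a bounded factor.

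Suppose $b_T\ge3$ for $T\ge2^J$. On each piece, take the smallest $b_T$. Apply Lemmas 1(a) and 3(b) to its balanced times, and (7) and Lemma 3(c) to its unbalanced times. This gives

$$\mathbb P(\exists T\ge2^J:|\mathcal T_T|>b_T)\le C\sum_{j\ge J}\ \max_{2^j\le T<2^{j+1}}q_{\kappa_T}(b_T)+o(1).\tag{8}$$

Neither $C$ nor the $o(1)$ term, as $J\to\infty$, depends on $(b_T)$.

If the series in the theorem converges, then $b_T\to\infty$, because $q_k(b)\ge be^{-b^2/2}$. By monotonicity and condensation, the right side of (8) tends to zero. So $(b_T)$ is safe.

If the series diverges, let $\bar b_j$ be the largest $b_T$ in the $j$th window, and set

$$A_j=\Big\{\sup_{I_j}|\mathcal T^{(k_j)}|>\bar b_j+\lambda^{-j\delta}\Big\}.$$

Lemma 1(a) and condensation give $\sum_j\mathbb P(A_j)=\infty$. By Lemmas 2 and 3(b), $(b_T)$ fails. ∎

### Proof of Corollary 1

Part (i) follows from $q_\kappa(b)\asymp b^{3-\kappa}$ for fixed $\kappa$.

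For (ii), put $\ell=\log\log T$ and $b_T=\sqrt{u\ell}$, with $u>0$. Then

$$-\frac{\log q_{\kappa_T}(b_T)}{\ell}=\frac{\kappa_T}{2\ell}\log\Big(1+\frac{u\ell}{\kappa_T}\Big)+o(1).$$

The lower limit is $\theta=(c_*/2)\log(1+u/c_*)$, extended continuously to $c_*\in\{0,\infty\}$. If $\theta>1$, the series in Theorem 2 converges. If $\theta<1$, then $q_{\kappa_T}(b_T)\log T$ is unbounded, so the series diverges by monotonicity. Solving $\theta=1$ for $u$ gives the result.

The function $\psi$ displayed after Theorem 5 gives $q_{\kappa_T}(b_{T,m})=(\log T)^{-1+o(1)}$ for fixed $m$. The same calculations therefore give the widths claimed for it. ∎

### Proof of Theorem 3

*Safety with three chains.* Let $D_n=\max_{i,l}|U_{i,n}-U_{l,n}|$. Fix $0<\epsilon<a/2-1/4$, and put $m=2^j$ and $h=m^{a/2-\epsilon}$.

Theorem 1 gives $\operatorname{Var}V_n\sim\sigma^2n$. For $n\in[m,2m]$, it also gives $|U_n-V_n|\le h$ outside an event of probability $O(m^{-1})$. Hence

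$$\sup_z\mathbb P(|U_n-z|\le2h)\lesssim h/\sqrt m.$$

Conditioning on the first chain yields $\mathbb P(D_n\le2h)\lesssim h^2/m$.

Cover $[m,2m]$ by a grid of spacing $\lfloor m^{a-3\epsilon/2}\rfloor$. The probability that $D_n\le2h$ at some grid point is

$$O(m^{1-a+3\epsilon/2}h^2/m)=O(m^{-\epsilon/2}),$$

which is summable in $j$. Since $\gamma_n\prec n^{-a/2}$, eventually $|D_{n+1}-D_n|\le m^{-a/2+\epsilon/2}$ throughout the block. So $D_n$ changes by at most $h$ between grid points. Almost surely, therefore, $D_n\gtrsim n^{a/2-\epsilon}$ for all large $n$.

With $n=\lfloor T/3\rfloor$, we have $n(\bar x_i-x^*)=U_{i,n}+o(1)$. Thus $R_T\gtrsim T^{(a-1)/2-\epsilon}$. Since $Z_T\prec1$, eventually $|\mathcal T_T|\le T^{(1-a)/2+2\epsilon}$. As $\epsilon$ is arbitrarily small, safety follows.

*Failure.* Choose $\beta<\beta_1<\beta_2$ below the stated threshold. There are arbitrarily large $T'$ with $b_{T'}\le(T')^{\beta_1}$. By monotonicity, $b_T\le T^{\beta_2}$ on $[(T')^{\beta_1/\beta_2},T']$. Let $\mathcal J$ index the windows on which $b_T\le T^{\beta_2}$ holds throughout. Then $\sum_{j\in\mathcal J}1/j=\infty$.

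With three chains, the event $\{\sup_{I_j}|\mathcal T^{(3)}|>2^j\}$ has probability $\gtrsim1/j$. By Lemma 2, it occurs for infinitely many $j\in\mathcal J$. At the corresponding large times $t$, the law of the iterated logarithm for $Z^{(3)}$ gives $R^{(3)}(t)\le t^{-1/2}$. So the three Brownian motions are within $\sqrt2$ of one another. The bound from [5], applied to $(B_1,B_2,B_3)$, gives $|Z^{(3)}(t)|\ge(\log t)^{-2}/2$.

Put $n=\lceil t\rceil$. The term $d_n$ cancels between chains, so Theorem 1 gives $D_n\le n^{a/2+\epsilon}$. Hence $|\mathcal T_{3n}|\ge n^{(1-a)/2-2\epsilon}>b_{3n}$ when $\epsilon$ is small.

With two chains, let $A_j$ be the event that $Z^{(2)}>1$ throughout $I_j$, while $(B_1-B_2)/\sqrt t$ is above $1$ at the left end and below $-1$ at the right end. By scaling, $\mathbb P(A_j)$ is a positive constant. So $A_j$ occurs for infinitely many $j\in\mathcal J$.

For large such $j$, the difference $U_{1,n}-U_{2,n}$ changes sign in the window. At that step,

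$$|U_{1,n}-U_{2,n}|\le|x_{1,n}-x_{2,n}|\le n^{-a/2+\epsilon}.$$

Therefore $|\mathcal T_{2n}|=|U_{1,n}+U_{2,n}|/|U_{1,n}-U_{2,n}|\gtrsim n^{(1+a)/2-\epsilon}$, which exceeds $b_{2n}$ when $\epsilon$ is small. ∎

### Proof of Theorem 4

*Balanced times.* Fix a positive $v\ne1$, and consider the deviation event of Lemma 1(b).

If $c_*\Lambda(v)>1$, its probability on each piece of the $j$th dyadic block is $O(j^{-1-\epsilon})$ for some $\epsilon>0$. It therefore occurs finitely often.

If $c_*\Lambda(v)<1$, there are $\epsilon>0$ and arbitrarily large $T$ with $\kappa_T\{\Lambda(v)+\epsilon\}\le(1-\epsilon)\log\log T$. Order $\log T$ windows precede such a time. In all but boundedly many of them, the deviation has probability at least $(\log T)^{\epsilon-1}$. The probabilities have infinite sum, so the deviation occurs infinitely often by Lemma 2.

Lemma 3(b) now gives the limits $v_\pm$ along balanced times, and along times of equal length.

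*Unbalanced times.* It remains to show that these add no more extreme values. We may assume $c_*>0$. For $k=\kappa_T$, the decomposition of the sum of squares gives

$$R_{N_k-1}^2\le R_T^2\le R_{N_k-1}^2+\Big(\frac{|U_{k,T_k}|}{\sigma\sqrt{T_k}}+|Z_{N_k-1}|\Big)^2.$$

By Lemma 3(b) and Borel–Cantelli over $k$, we have $R_{N_k-1}^2/k\to1$ and $Z_{N_k-1}=o(\sqrt k)$.

For $\epsilon>0$, the variables

$$\Xi_k=\sup_{n\ge1}\Big\{\frac{|U_{k,n}|}{\sigma\sqrt n}-\sqrt{(2+\epsilon)\log\log(n+2)}\Big\}_+$$

are i.i.d. and have a finite second moment. Indeed, Theorem 1 shows that $\sup_n|U_{k,n}-\sigma B_k(n)|/\sqrt n$ has all moments. For the Brownian part, take $1<\vartheta<1+\epsilon/2$. By reflection, the probability of an excess greater than $y$ on $[\vartheta^j,\vartheta^{j+1}]$ is at most

$$C(j+1)^{-(2+\epsilon)/(2\vartheta)}e^{-y^2/(2\vartheta)},$$

which sums over $j$ to a Gaussian tail.

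Hence $\Xi_k=o(\sqrt k)$ almost surely. All limit points of $R_T^2/(k-1)$ along unbalanced times therefore lie in $[1,1+2/c_*]$. This is contained in $[v_-,v_+]$, because $v_+=1+2/c_*+\log v_+$. ∎

### Proof of Theorem 5

*(i)* Let $\kappa<\infty$ and $\varphi(u)=\Psi_\kappa(\sqrt{\kappa-1}\,u)$. For $(z,w)\in\mathbb R\times(\mathbb R^{\kappa-1}\setminus\{0\})$ and $u=z/|w|$,

$$\Delta\{\varphi(z/|w|)\}=|w|^{-2}\{(1+u^2)\varphi''(u)-(\kappa-4)u\varphi'(u)\}=0.$$

The process $Q_t=\sqrt tR^{(\kappa)}(t)$ never vanishes for $t>0$. Let $\mathcal L$ be the local time at zero of $\sqrt tZ^{(\kappa)}(t)$, and put $K_t=\Psi_\kappa(|\mathcal T^{(\kappa)}(t)|)$. The Itô–Tanaka formula gives

$$dK_t=d\mathcal M_t+\sqrt{\kappa-1}\,Q_t^{-1}d\mathcal L_t,$$

with $\mathcal M$ a continuous local martingale. The processes $Q$ and $\mathcal L$ are independent, and

$$\mathbb E\,d\mathcal L_t=\frac{dt}{\sqrt{2\pi t}},\qquad\mathbb EQ_t^{-1}=\frac{\Gamma(\frac{\kappa-2}2)}{\sqrt{2t}\,\Gamma(\frac{\kappa-1}2)}.$$

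So the increasing term has expectation $C_\kappa\,dt/t$. For $\kappa=\infty$, the function $\Psi_\infty(z/\sqrt t)$ is annihilated by $\partial_t+\frac12\partial_z^2$. The increasing term is then $t^{-1/2}d\mathcal L_t$, with expectation $C_\infty\,dt/t$.

Since $\psi$ is nondecreasing, $d(K/\psi)\le dK/\psi$. On $\{K_1<\psi(1)\}$, stop when $K/\psi$ reaches one. Localization and Fatou's lemma bound the probability of this crossing by

$$\mathbb E\Big[\frac{K_1}{\psi(1)};\,K_1<\psi(1)\Big]+C_\kappa\int_1^\infty\frac{dt}{t\psi(t)}.$$

Adding $\mathbb P\{K_1\ge\psi(1)\}$ proves (i).

*(ii)* Fix a large $M$. Since $\psi\to\infty$ and $\Psi_k\le\Psi_\infty$, we have $b_{T,m}\ge3$ for $T\ge Mm/2$. By (8) and $q_k\asymp1/\Psi_k$, the probability of a miss after time $Mm$ is at most

$$C\int_{M/4}^\infty\frac{dt}{t\psi(t)}+o(1)\qquad(m\to\infty).$$

Now consider $m\le T\le Mm$. If $\kappa<\infty$, Lemma 3(b) replaces $\mathcal T_T$ by $\mathcal T^{(\kappa)}(T/\kappa)$, with a uniformly vanishing error.

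If $\kappa=\infty$, this range meets boundedly many pieces. Lemmas 1(b) and 3 show that $\hat\sigma_T/\sigma\to1$ in probability, uniformly over its balanced times. They also give $\hat\sigma_T/\sigma\ge1-o_P(1)$ uniformly over the whole range. Moreover, $T\mapsto\sum_jB_j(T_j)$ is a standard Gaussian random walk, because each user adds one fresh increment. Lemma 3(a) therefore controls $Z_T$, and $b_{T,m}\ge\Psi_\infty^{-1}\{\psi(T/m)\}$.

In both cases, for every $\epsilon>0$, Brownian scaling bounds the upper limit of the miss probability on $[m,Mm]$ by

$$\mathbb P\big[\exists t\in[1,M]:|\mathcal T^{(\kappa)}(t)|\ge(1-\epsilon)\Psi_\kappa^{-1}\{\psi(t)\}\big].$$

Let $\epsilon\downarrow0$, using path continuity and compactness. Then apply (i) and let $M\to\infty$.

*(iii)* For $k\ge6$ we have $q_k(b)\le q_6(b)\lesssim b^{-3}$. By (8), the probability of a miss after time $Mm$ is $O\{(\log M)^{-1/2}\}+o(1)$.

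On $[m,Mm]$, the argument in (ii) bounds the limiting miss probability above by the probability that $|B_1(t)|$ reaches $\sqrt{t(z^2+\log t)}$ on $[1,M]$. The balanced values of $T/m$ become dense in $[1,M]$. So the probability of strictly exceeding that curve on $[1,M]$ is a lower bound.

By [12], the probability of reaching the curve on $[1,\infty)$ is $2\{1-\Phi(z)+z\Phi'(z)\}$. This is continuous in $z$, so strict crossing has the same probability. Both bounds therefore tend to $\alpha$ as $M\to\infty$. ∎
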